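\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{The Worst-Case Gain of Dynamic over Steady-State Control of Driver Adherence under Periodic Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a recent model of vehicle rebalancing, a driver follows the platform with a probability given by a Beta--Bernoulli belief, which is updated whenever the driver participates. Recommendations are designed by optimizing a mean-field steady state. We determine how much more an arbitrary history-dependent, personalized policy can earn in the underlying stochastic system. We allow any number of drivers and zones, and demand whose law repeats every $H$ epochs. We assume that drivers share a baseline behavior with a constant positive participation probability, that recommendations do not lower this probability, and that every zone is reachable within an epoch.

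For one zone with i.i.d.\ demand, no policy passes the steady-state adherence--throughput frontier. With periodic demand the loss of steady-state design is unbounded. As $H\to\infty$, the worst-case ratio of the best long-run performance to the best steady-state value is $\Theta(\log H/\log\log H)$ for throughput. It is $(1+o(1))\,\pi\sqrt{2H}/\ln H$ for weighted throughput, such as revenue or fill rate. The latter ratio is reached in one zone with Poisson demand, by building and spending each driver's trust in staggered cycles of geometrically growing length. In that instance, every policy under which beliefs converge loses the same factor. The upper bounds hold almost surely for every fleet size.
\end{abstract}

\section{Introduction}
Rebalancing policies for Mobility-on-Demand systems are commonly obtained by optimizing the equilibrium of a fluid model \cite{pavone,zardini}. For compliant fleets under stationary demand this practice is well founded: a static program bounds the performance of state-dependent policies, and large fleets approach the bound \cite{braverman}.

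Human drivers may decline a recommendation. Decision making with a fixed adherence probability is studied in \cite{gcp}, and bandit learning with evolving trust in \cite{cai}. For rebalancing, the Beta reputation model \cite{josang} has been used to track driver confidence and to optimize interventions one period at a time \cite{aavr,policymap}.

The closest work is that of Brar, Su, Kaur, and Zardini \cite{source}, whose model we extend to several zones. They couple Beta--Bernoulli beliefs to participation and congestion in a single zone, and they reduce the system to a mean-field recursion. For i.i.d.\ demand, and under a monotonicity condition, they find the best constant recommendation intensity subject to an adherence floor. They leave dynamic policies and spatial networks open.

This leaves a basic question unanswered: is a steady state the right object to optimize? There are reasons for doubt. Periodic operation can outperform every equilibrium of a control system \cite{bittanti}. Building trust and then spending it is a known pattern in reputation games \cite{liu}, in on--off attacks on trust systems \cite{sun}, and in recommender ecosystems \cite{prasad}. To our knowledge, the size of this effect has not been determined for participation-coupled beliefs.

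This paper answers the question for drivers with a common baseline, when recommendations are no weaker than that baseline and travel times are neglected. This is the regime of the control design in \cite{source}. Let $H$ be the period of demand. First, we show that no policy exceeds the steady-state value if there is one zone and $H=1$, or if drivers always participate (Theorem~\ref{thm:exact}). Second, we show that the worst-case gain in throughput is $\Theta(\log H/\log\log H)$ (Theorem~\ref{thm:throughput}). Finally, our main result is that the worst-case gain in weighted throughput is
\[
(1+o(1))\,\frac{\pi\sqrt{2H}}{\ln H}\qquad(H\to\infty)
\]
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). The lower bound holds against every policy with convergent beliefs, so a finer equilibrium model cannot remove it.

The upper bounds use two classical tools: the logarithmic time scale of stochastic approximation \cite{benaim}, and test functions for long-run average control \cite{gaitsgory}. The new step is a lemma that turns suitably weighted parts of an arbitrary trajectory into a steady state.

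Section~\ref{sec:model} gives the model and the benchmark. Section~\ref{sec:theory} proves the results, and Section~\ref{sec:num} illustrates a trust cycle.

\section{Model Formulation}\label{sec:model}
There are $K$ drivers and a finite set $\mathcal Z$ of zones. A \emph{day} has $H$ \emph{slots}, and epoch $k=Ht+h$ is slot $h\in\{0,\dots,H-1\}$ of day $t$. We write $|u|$ for the sum of the entries of a vector and $\av_h$ for the mean over slots. The $\sigma$-algebra $\mathcal F_{k-1}$ contains the history before epoch $k$ and any randomization by the platform.

\subsection{Platform Recommendation Policy}
\begin{assumption}[Common baseline]\label{as:base}
In slot $h$, a driver who ignores the platform participates in zone $z$ with probability $p_{hz}$. The total $|p_h|=p\in(0,1]$ does not depend on $h$.
\end{assumption}

\begin{definition}[Policy]
A policy assigns to each driver $i$ and epoch $k$ an $\mathcal F_{k-1}$-measurable recommendation
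\[
u_i(k)\in\mathcal U:=\{u\in\mathbb R_{\ge0}^{\mathcal Z}:\ p\le|u|\le1\}.
\]
\end{definition}
The platform may thus redirect drivers and ask for more participation. With one zone, $\mathcal U=[p,1]$.

\subsection{Participation, Matching, and Belief Update}
Driver $i$ holds counts $\alpha_i(k),\beta_i(k)>0$, with arbitrary deterministic initial values. Put $n_i:=\alpha_i+\beta_i$. The driver's belief is $x_i:=\alpha_i/n_i$.

\begin{assumption}[Participation]
Given $\mathcal F_{k-1}$, drivers act independently. Each participates in at most one zone, with probability vector
\[
q_i(k)=(1-x_i(k))\,p_h+x_i(k)\,u_i(k).
\]
\end{assumption}

\begin{assumption}[Periodic demand]\label{as:demand}
Demand at epoch $k$ is independent of $\mathcal F_{k-1}$ and of current participation. In zone $z$ it has the law of a nonnegative integer variable $D_{hz}$.
\end{assumption}

If a zone has $N$ participants and demand $D$, then $\min(D,N)$ of them are allocated, uniformly at random. An allocated driver adds one to $\alpha_i$. An unallocated participant adds one to $\beta_i$. With one zone and Poisson demand, this is the microscopic model of \cite{source} with a periodic rate and a common baseline.

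\subsection{Mean-Field Steady State}
Define the concave nondecreasing functions $f_{hz}(\ell):=\E\min(\ell,D_{hz}/K)$. Let $v_{hz}\ge0$ be the weight of an allocation in slot $h$ and zone $z$.

\begin{definition}[Steady-state value]
A design consists of $x\in[0,1]$ and $u_0,\dots,u_{H-1}\in\mathcal U$. Its loads, participation, and throughput are
\[
\ell_h:=(1-x)p_h+xu_h,\qquad \nu:=\av_h|\ell_h|,\qquad \Gamma:=\av_h\sum_z f_{hz}(\ell_{hz}).
\]
The design is sustainable if $\Gamma\ge x\nu$. The steady-state value $V$ is the maximum of $\av_h\sum_z v_{hz}f_{hz}(\ell_{hz})$ over sustainable designs.
\end{definition}

\begin{remark}
Requiring the equilibrium equation $\Gamma=x\nu$ gives the same $V$. Indeed, if $x':=\Gamma/\nu>x$, then $x'$ and $u_h':=p_h+(x/x')(u_h-p_h)$ produce the same loads. For one zone and $H=1$, this is the fixed-point equation of \cite{source}, with congestion $K\ell$ in place of $1+(K-1)\ell$. The two throughput functions differ by at most $1/K$. Note that a design may already vary with slot and zone.
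\end{remark}

\subsection{Performance Metrics}
The long-run performance of a policy is
\[
J:=\liminf_{T\to\infty}\frac1{KT}\bigl(\text{total weight of allocations in epochs }0,\dots,T-1\bigr).
\]
Unit weights give throughput, and fares give revenue. In one zone, $v_h=K/\E D_h$ gives the fill rate averaged over slots.

\begin{problem}[Gain of dynamic control]
Let $\mathcal G(H)$ be the least number such that $J\le\mathcal G(H)V$ almost surely, for every instance with period $H$ and every policy. Let $\mathcal G_1(H)$ be the same quantity for instances with $v\equiv1$. Determine the growth of $\mathcal G$ and $\mathcal G_1$.
\end{problem}

\section{Theoretical Analysis}\label{sec:theory}
Assumptions~\ref{as:base}--\ref{as:demand} hold throughout, and $L:=\ln H$. We use one probabilistic fact repeatedly. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, a sum of bounded adapted terms over $t$ days differs from the sum of their conditional means by $O(t^{2/3})$ almost surely. In particular, every $n_i$ grows linearly, because $|q_i|\ge p$.

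\subsection{Attainability of the Steady-State Value}
Let $\Gamma_0$ be the throughput of the loads $\ell_h=p_h$. The next lemma shows that large fleets can approach $V$.

\begin{lemma}[Attainability]\label{lem:attain}
Let $\varepsilon\in(0,1)$ and $\eta:=\varepsilon\Gamma_0-\sqrt{|\mathcal Z|/K}>0$. Under some policy, almost surely, all beliefs converge and
$J\ge(1-\varepsilon)V-\sqrt{|\mathcal Z|/K}\,\max_{h,z}v_{hz}$.
\end{lemma}

\begin{proof}
Take an optimal design $(x,u)$. Let $\Gamma(\theta)$ and $\nu(\theta)$ refer to the design $(\theta,u)$. The function $\Gamma(\theta)-\theta\nu(\theta)$ is concave, equals $\Gamma_0$ at $0$, and is nonnegative at $x$. It is therefore at least $\varepsilon\Gamma_0$ on $[0,\theta^*]$, where $\theta^*:=(1-\varepsilon)x$.

Put $\theta(k):=\min\{\theta^*,\min_ix_i(k)\}$ and recommend $p_h+(\theta(k)/x_i(k))(u_h-p_h)$. Every driver then has $q_i=p_h+\theta(k)(u_h-p_h)$. Zone counts are binomial and each $f_{hz}$ is $1$-Lipschitz. By symmetry, each driver's allocation probability is within $\sum_z\sqrt{q_{iz}/K}\le\sqrt{|\mathcal Z|/K}$ of $\sum_zf_{hz}(q_{iz})$.

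The variation of $\theta(k)$ within a day tends to zero, and $\nu\le1$. Hence $\liminf x_i(k)\ge\liminf\theta(k)+\eta$ for every $i$. This forces $\theta(k)=\theta^*$ eventually, so beliefs converge. The bound on $J$ follows from concavity of the objective in $\theta$.
\end{proof}

\subsection{Logarithmic Averages}
Fix any policy and a sample path in the almost sure event above. All quantities below are functions of the driver $i$ and a real time $t$, and we suppress both.

Let $q_h$ be the participation vector in slot $h$ of day $\lfloor t\rfloor$. Let $\mu_{hz}$ be the conditional probability, given the past, of being allocated in zone $z$ at that epoch. Write
\[
\bar\phi(t):=\frac1t\int_0^t\phi,\qquad \dot\phi:=t\,\frac{d\phi}{dt},\qquad\text{so that}\quad \dot{\bar\phi}=\phi-\bar\phi .
\]
The allocation rate, reward rate, mean extra participation, and largest extra participation are
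\[
\gamma:=\av_h|\mu_h|+(1+t)^{-1/4},\qquad r:=\av_h v_h\cdot\mu_h,\qquad b:=\av_h|q_h|-p,\qquad g:=\max_h|q_h|-p .
\]
Set $e:=\bar b$ and $\hat x:=\bar\gamma/(p+e)$.

During day $\lfloor t\rfloor$, the belief equals $\overline{\av_h|\mu_h|}/(p+e)+O(t^{-1/3})$. The vanishing term in $\gamma$ dominates this error. So $x_i\le\hat x$ for large $t$, while $\limsup\hat x\le1$. Since $\mathcal U$ is convex and contains $p_h$, for large $t$ we can write
\begin{equation}\label{eq:rep}
q_h=(1-\hat x)p_h+\hat x\hat u_h,\qquad\hat u_h\in\mathcal U .
\end{equation}
With $a:=(1-p)\gamma$, $A:=\bar a$, and $y:=(1-p)\hat x$, we obtain
\begin{equation}\label{eq:sys}
\dot A=a-A,\qquad\dot e=b-e,\qquad A=y(p+e),\qquad a\ge0,\qquad 0\le g/H\le b\le g\le y .
\end{equation}
Here and below, pointwise relations hold for almost every sufficiently large $t$.

Fix a free ultrafilter on the integers $T\ge2$. For bounded measurable $\phi$, define the limit along it
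\[
\la\phi\ra:=\lim_T\frac1{K\ln T}\sum_{i=1}^K\int_1^T\phi_i(t)\,\frac{dt}t,\qquad \la\phi;E\ra:=\la\phi\one_E\ra .
\]
This functional is linear and positive, with $\la1\ra=1$. It therefore obeys the Jensen and Cauchy--Schwarz inequalities. It ignores bounded time intervals and terms that vanish as $t\to\infty$. If $\Psi$ is bounded and locally Lipschitz in $t$, with $\dot\Psi$ bounded, then
\[
\la\dot\Psi\ra=0 .
\]
We call this \emph{testing with $\Psi$}. For example, $\la\bar\phi\ra=\la\phi\ra$, and hence $J\le\la\bar r\ra=\la r\ra$.

A \emph{weight} is a bounded measurable function $\omega\ge0$ of $(i,t)$. It may depend on the whole sample path. Define
\[
R(\omega):=\la\omega r\ra,\qquad S(\omega):=\la\omega(a-py)\ra,\qquad M(\omega):=\la\omega g\ra,\qquad B(\omega):=\la\omega b\ra .
\]
We omit the argument when $\omega\equiv1$.

\begin{lemma}[Averaging identities]\label{lem:basic}
The relations \eqref{eq:sys} imply the following.
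\begin{enumerate}
\item[(i)] If $\omega$ is $1$, $\one\{A>A_1\}$, or $\one\{A\le A_1\}$ for a constant $A_1$, then $S(\omega)=\la\omega ye\ra$.
\item[(ii)] If $\omega\le1$, then $\max\{B(\omega)^2,M(\omega)^2/H\}\le\la\omega\sqrt{bg}\ra^2\le\la\omega ye\ra$.
\item[(iii)] $\la e^2\ra\le S$, and $\la b;e\le e_0\ra\le e_0$ for every $e_0>0$.
\item[(iv)] Let $P\ge p$, $\Theta>0$, $\tilde y:=A/(P+e)$, and $\omega:=\frac P{P+e}\one\{\tilde y>\Theta\}$. Then $py\le P\tilde y$ and $S(\omega)\ge\Theta B(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Testing with $A$ and $(A-A_1)^+$ gives $\la\omega a\ra=\la\omega A\ra$. Also $A-py=ye$.

(ii) The first inequality holds because $b\le\sqrt{bg}$ and $g\le\sqrt{Hbg}$. Testing with $\ln(e+\epsilon)$ gives $\la b/(e+\epsilon)\ra\le1$. By Cauchy--Schwarz and $g\le y$, we get $\la\omega\sqrt{bg}\ra^2\le\la\omega y(e+\epsilon)\ra$. Let $\epsilon\downarrow0$.

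(iii) Testing with $e^2$ gives $\la e^2\ra=\la be\ra\le\la ye\ra$. Testing with $\min(e,e_0)$ gives $\la b-e;e\le e_0\ra=0$.

(iv) The first claim follows from $p/(p+e)\le P/(P+e)$. We have $\dot{\tilde y}=(a-\tilde y(P+b))/(P+e)$. Testing with $(\tilde y-\Theta)^+$ gives $\la\omega a\ra=\la\omega\tilde y(P+b)\ra\ge\la\omega py\ra+\Theta B(\omega)$.
\end{proof}

\subsection{From Trajectories to Steady States}
Fix an epoch, a zone, and constants $\omega_i\in[0,1]$. The $\omega$-weighted number of allocated drivers is at most the demand. It is also at most the $\omega$-weighted number of participants. Conditional expectation and Jensen's inequality give
\[
\frac1K\sum_i\omega_i\mu_{ihz}\le f_{hz}\Bigl(\frac1K\sum_i\omega_iq_{ihz}\Bigr).
\]
This holds simultaneously for all such constants, so it applies to weights that depend on the whole path. A second use of Jensen's inequality yields
\begin{equation}\label{eq:cong}
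\la\omega\mu_{hz}\ra\le f_{hz}\bigl(\la\omega q_{hz}\ra\bigr)\qquad\text{for every weight }\omega\le1 .
\end{equation}
Uniform matching was not used here. All upper bounds below therefore hold for every dispatch rule.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $p<1$. If a weight $\omega$ and a number $C>0$ satisfy $C\ge2\sup\omega$ and $C\,S(\omega)\ge M(\omega)B(\omega)$, then $R(\omega)\le CV$.
\end{lemma}

\begin{proof}
Replacing $\omega$ by $\omega/C$, we may assume $C=1$ and $\omega\le1/2$. Put
\[
X:=\la\omega\hat x\ra\le\tfrac12,\qquad U_h:=\la\omega\hat x\hat u_h\ra,\qquad x:=pX+M(\omega),\qquad d:=X-x .
\]
Since $B(\omega)\le M(\omega)\le(1-p)X$, we have $d\ge0$. By \eqref{eq:rep}, $|U_h|=pX+\la\omega(|q_h|-p)\ra\in[px,x]$. Thus $u_h:=U_h/x$ belongs to $\mathcal U$. If $x=0$, take $u_h:=p_h$.

The design $(x,u)$ has
\[
\ell_h=(1-x)p_h+U_h\ \ge\ (\la\omega\ra-X)p_h+U_h=\la\omega q_h\ra,\qquad \nu=p+B(\omega)+pd .
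\]
By \eqref{eq:cong}, its value is at least $R(\omega)$, and
\[
\Gamma\ge\frac{\la\omega a\ra}{1-p}\ge pX+\frac{M(\omega)B(\omega)}{1-p}=pX+\Bigl(x-\frac{pd}{1-p}\Bigr)B(\omega).
\]
Consequently
\[
\Gamma-x\nu\ge pd\Bigl(1-x-\frac{B(\omega)}{1-p}\Bigr)\ge pd\,(1-2X)\ge0 .
\]
The design is sustainable, so $R(\omega)\le V$.
\end{proof}

\subsection{Cases in Which Dynamic Control Gains Nothing}
\begin{theorem}[Exact cases]\label{thm:exact}
Under every policy, the following hold almost surely.
\begin{enumerate}
\item[(a)] Suppose there is one zone, $H=1$, and $v=1$. Then some constant control $u\in[p,1]$ has an equilibrium $x=\Gamma/\nu$ with
$\Gamma\ge J$ and $x\ge\liminf_k\sum_i\alpha_i(k)/\sum_in_i(k)$.
\item[(b)] If $p=1$, then $J\le V$ for any zones, period, and weights.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\ell:=p+B$ and $x:=f(\ell)/\ell$. By \eqref{eq:cong} and Lemma~\ref{lem:basic}(i),(ii),
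\[
(1-p)f(\ell)\ge\la a\ra=p\la y\ra+S\ge pB+B^2=B\ell .
\]
So $B\le(1-p)x$, and $\ell=p+(u-p)x$ for some $u\in[p,1]$. This is an equilibrium with $\Gamma=f(\ell)\ge\la\gamma\ra\ge J$. If $\underline x$ is the lower limit in the statement, then $\la\bar\gamma\ra\ge\underline x\la p+e\ra=\underline x\ell$. Hence $x\ge\underline x$.

(b) Here $e=0$, so $x:=\la\hat x\ra=\la\gamma\ra$. Take $u_h:=\la\hat x\hat u_h\ra/x$, or $u_h:=p_h$ if $x=0$. This design has loads $\la q_h\ra$ and $\nu=1$. By \eqref{eq:cong}, it is sustainable and has value at least $R$.
\end{proof}

Part (a) shows that the steady-state frontier bounds all dynamic and personalized policies in the setting of \cite{source}. Part (b) shows that any gain requires control over participation. From now on $p<1$.

\subsection{The Gain in Throughput}
\begin{theorem}[Throughput]\label{thm:throughput}
As $H\to\infty$, $\mathcal G_1(H)=\Theta(\log H/\log\log H)$.
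\end{theorem}

\begin{proof}
\emph{Upper bound.} Put $V':=(1-p)V$ and $Y:=\la y\ra$. Since $v\equiv1$, we have $\la\omega a\ra=(1-p)R(\omega)$. Lemma~\ref{lem:transfer} thus bounds $\la\omega a\ra$ by $CV'$. We must bound $\la a\ra=pY+S$, which we may assume positive.

Suppose $S\le pY/2$. Take $\omega$ from Lemma~\ref{lem:basic}(iv), with $P=p$ and $\Theta=Y/4$. Since $M(\omega)\le Y$, we may use $C=4$. From $S(\omega)\ge0$ and $p^2/(p+e)\ge p-e$,
\[
4V'\ge\la\omega py\ra\ge\la py-ye;\,y>Y/4\ra\ge\tfrac34pY-S\ge\la a\ra/6 .
\]

Suppose instead $S>pY/2$, so that $\la a\ra\le3S$. Split $\{g>0\}$ into $m:=\lceil L/\ln L\rceil$ classes, on each of which $g/b$ varies by a factor of at most $L$. Add $\{g=0\}$ to the first class. Let $\omega_j$ be the class indicators and $\sigma_j:=\la\omega_j\sqrt{bg}\ra$. Then
\[
M(\omega_j)B(\omega_j)\le\sqrt L\,\sigma_j^2\le m\sigma_j^2,\qquad\sum_j\sigma_j\le\sqrt S,\qquad\sum_jS(\omega_j)=S .
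\]
Some $j$ therefore has $S(\omega_j)\ge\frac12(S/m+\sigma_j\sqrt S)$. For this $j$, the number $C:=4mS(\omega_j)/S$ satisfies $C\ge2$ and $CS(\omega_j)\ge m\sigma_j^2$. Thus $S(\omega_j)\le\la\omega_ja\ra\le CV'$. This gives $S\le4mV'$ and $J\le12mV$.

\emph{Lower bound.} Take one zone, $H$ large, $p=H^{-2}$, and $m:=\lfloor\log_4H\rfloor-1$. Let $K$ be any multiple of $m2^m$. For $j=1,\dots,m$, there are $4^j$ slots of level $j$. In these slots, demand is $d_j:=K2^{-j}/m$ with probability $2^{-j}$, and zero otherwise. The remaining slots have no demand.

In a sustainable design, the levels with $2^{-j}\le x/2$ contribute at most $x\nu/2\le\Gamma/2$. Every load is at most $x+p$, so
\[
\Gamma\le\frac2H\sum_{j\le m:\ 2^jx<2}\min\Bigl\{2^j(x+p),\frac1m\Bigr\}=O\Bigl(\frac{\log m}{mH}\Bigr).
\]
Indeed, only $O(\log m)$ terms have $1/m<2^jx<2$, and the others sum to $O(1/m)$.

Now divide the fleet into $m$ equal groups. In level-$j$ slots, give group $j$ the probability $q_i=p+\min\{2^{-j}/8,(1-p)x_i\}$. In all other cases recommend $u_i=p$. A level-$j$ slot has at most $d_j/4$ expected participants. By Markov's inequality, a participant there is allocated with probability at least $\frac342^{-j}$.

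For a driver in group $j$, let $x_\infty:=\liminf x_i$ and $\theta:=\min\{2^{-j}/8,(1-p)x_\infty\}$. Slots outside level $j$ add at most $1/H$ expected participations per day. Hence
\[
x_\infty\ge\frac34\,2^{-j}\,\frac{p+\theta}{p+\theta+1/H}>0 .
\]
If $\theta\le1/H$, then $\theta=(1-p)x_\infty$, and the display gives $x_\infty\ge\frac38(1-p)\sqrt H\,x_\infty$. This is impossible. So $\theta>1/H$ and $x_\infty\ge\frac382^{-j}$. Eventually $q_i=p+2^{-j}/8$ in level-$j$ slots. Summing over levels gives $J\ge3/(32H)$, and therefore $J/V=\Omega(m/\log m)$.
\end{proof}

\subsection{Trust Cycles}
The preceding construction uses personalization alone. For weighted throughput, a much larger gain comes from keeping beliefs in motion. Drivers earn trust in a busy slot and spend it covering quiet slots.

\begin{theorem}[Cycles outperform all convergent policies]\label{thm:lower}
Take one zone, $K=\lceil H^{1/4}\rceil$, and $p=H^{-2}$. Let demand be Poisson, with $\lambda_0=2K$ and $\lambda_h=H^{-2}$ for $h\ge1$. Use the fill-rate weights $v_h=K/\lambda_h$.
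\begin{enumerate}
\item[(a)] For $H\ge2$, we have $V\le\frac{H+1}{H-1}\frac KH$. Under any policy, $J$ obeys the same bound almost surely on the event that all beliefs converge.
\item[(b)] As $H\to\infty$, some policy achieves almost surely, from any initial beliefs,
\[
J\ge(1-o(1))\,\frac{\pi\sqrt{2H}}{\ln H}\cdot\frac KH .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose $x_i\to x$. Let $n$ be the upper limit of the driver's average number of participations per day. In a quiet slot $h\ge1$, a participant is allocated with probability at most $H^{-2}$. Therefore
\[
n\le H(x+p),\qquad xn\le x+p+H^{-2}n .
\]
Use the first inequality if $x\le1/H$, and the second otherwise. In both cases $n\le(H+1)/(H-1)$. Since $\E\min(D_h,N)/\lambda_h\le N$ for every integer $N\ge0$, the bound on $J$ follows.

A sustainable design satisfies the same two inequalities with $n=H\nu$, because $f_h(\ell)\le\ell\min(1,\lambda_h)$. Its value is at most $K\nu$.

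(b) Fix $s\in(0,1)$. Take $H$ so large that $\mathbb P(D_0\ge K)\ge s$ and $1-p>s$. Put $\rho:=\sqrt HL^3$ and
\[
\Phi(\sigma):=\sqrt{H^{2/3}+2s^5(H-1)(\sigma-1)}-H^{1/3},\qquad1\le\sigma\le L .
\]
Extend $\Phi$ by $0$ below $1$ and by $\Phi(L)$ above $L$. Then $\Phi\le\sqrt{2HL}$.

\emph{The policy.} Always recommend $u_i=1$ in slot $0$. Driver $i$ starts a \emph{campaign} at each time $T=\rho^{m+i/K}$, $m=0,1,\dots$. On the days $t\in[T,LT)$, set in every quiet slot
\[
q_i=p+\min\{d(t),(1-p)x_i\},\qquad d(t):=\frac{s^5}{H^{1/3}+\Phi(t/T)} .
\]
In all other quiet slots recommend $u_i=p$. Since $(H-1)d(t)=\Phi'(t/T)$, the targets of one campaign sum to $T\Phi(t/T)+O_H(1)$ by time $t$.

\emph{Trust recovers between campaigns.} Fix a driver. Let $\hat\alpha(t)$ and $\hat n(t)$ be the cumulative conditional means of allocations and participations, interpolated linearly between days. Both grow linearly, so $x_i\hat n/\hat\alpha\to1$ as $t\to\infty$. A participant in slot $0$ is allocated with probability at least $s$. Hence
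\begin{equation}\label{eq:count}
\hat n(t)\le\min\{t,\hat\alpha(t)/s\}+t/H+\sum_{T'}T'\Phi(t/T')+O_H(\log t),
\end{equation}
where $T'$ ranges over the driver's start times.

Let $T$ be a late start time and $N_T:=3\sqrt{HL}\,T$. On $[T,\rho T]$, \eqref{eq:count} gives $\hat n\le\hat\alpha/s+N_T$. In slot $0$ we have $q_i\ge x_i$, so
\[
\frac{d\hat\alpha}{dt}\ge\frac{s^2\hat\alpha}{\hat\alpha/s+N_T},\qquad\text{and therefore}\qquad
\frac{\hat\alpha(\rho T)}s+N_T\ln\frac{\hat\alpha(\rho T)}{\hat\alpha(T)}\ge s^2(\rho-1)T .
\]
Write $\phi(T):=\hat\alpha(T)/T$. If $\phi(\rho T)\le2\phi(T)$, the logarithmic term is at most $N_T\ln(2\rho)=O(L^{-3/2})\rho T$. In that case $\phi(\rho T)\ge s^4$ for large $H$. Thus $\phi(\rho T)\ge\min\{s^4,2\phi(T)\}$, and $\phi(T)\ge s^4$ at all late start times.

\emph{Targets are eventually met.} During a late campaign, $\hat\alpha(t)\ge s^4T$. By \eqref{eq:count},
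\[
\hat n(t)\le2LT+2\sqrt{2HL}\,T/\rho+T\Phi(t/T)+O_H(\log T)\le T\bigl(H^{1/3}+\Phi(t/T)\bigr).
\]
Since $1-p>s$, we get $(1-p)x_i\ge d(t)$ throughout all late campaigns.

\emph{Performance.} In a quiet slot, $\sum_iq_i\le K(p+H^{-1/3})=o(1)$. The conditional fill rate is then at least
\[
\frac{1-\exp(-\lambda_h)}{\lambda_h}\Bigl(1-\exp\Bigl(-\sum_iq_i\Bigr)\Bigr)\ge(1-o(1))\sum_iq_i .
\]
The start times of the whole fleet are $T_j=\exp(j\Delta)$, $j\ge1$, where $\Delta:=(\ln\rho)/K\sim L/(2K)\to0$. Since $\Phi$ is nondecreasing,
\[
\liminf_{t\to\infty}\frac1t\sum_jT_j\Phi(t/T_j)\ge\frac{\exp(-\Delta)}\Delta\int_1^\infty\frac{\Phi(\sigma)}{\sigma^2}\,d\sigma
\ge(1-o(1))\,\frac{2K}L\,\sqrt{2s^5H}\,\frac\pi2 .
\]
Here we used $\int_1^\infty\sqrt{\sigma-1}\,\sigma^{-2}d\sigma=\pi/2$. Divide by $H$, and let $s\to1$ slowly with $H$.
\end{proof}

\begin{remark}[Large fleets]
The same ratio occurs for every $K\ge H^{1/4}$. Let $D_0=K$, and for $h\ge1$ let $D_h=K$ with probability $H^{-2}$ and $D_h=0$ otherwise. The fill rate is then exactly $\frac1K\sum_iq_i$. The proof applies with $1/H$ in place of $K/H$ in both parts. In this family the functions $f_h$ do not depend on $K$, so Lemma~\ref{lem:attain} shows that $V$ is approached as $K\to\infty$.
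\end{remark}

\subsection{Optimality of the Cycle Gain}
We now show that no instance allows an asymptotically larger gain. All $o(\cdot)$ and $O(\cdot)$ terms below refer to $H\to\infty$. They are uniform over instances, policies, and sample paths.

For $\lambda>0$, multiply $p,b,g,e,y$ by $\lambda$, and multiply $a,A$ by $\lambda^2$. This preserves \eqref{eq:sys} and the condition $CS(\omega)\ge M(\omega)B(\omega)$. Lemmas~\ref{lem:basic} and~\ref{lem:transfer} therefore hold for the rescaled quantities. We work with these in this subsection, so $p$ may exceed $1$.

The next lemma produces the constant. Its proof expresses two features of a cycle in these units. One campaign contributes at most about $\pi\sqrt{H/2}$, and recovery takes logarithmic time about $L/2$.

\begin{lemma}[Cycle bound]\label{lem:cycle}
Let $\xi:=H^{0.45}$ and $\psi:=(a-py-g-\xi b)^+$. Suppose that \eqref{eq:sys} holds with
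\[
p\le L^{18},\qquad S\le H,\qquad B\le\sqrt H,\qquad\la\psi\ra\le\xi .
\]
Then $B\le(1+o(1))\,\pi\sqrt{2H}/L$.
\end{lemma}

\begin{proof}
Put $c:=1+p$, $w:=(a-\xi b)^+$, and $W:=\bar w$. Then $W\le A\le W+\xi e$, and
\begin{equation}\label{eq:W}
w\le py+g+\psi\le cy+\psi,\qquad b\le y\le\xi+\frac W{p+e},\qquad \dot W\le g-ye+\xi e+\psi .
\end{equation}

\emph{Step 1: large values of $W$ are negligible.} Let $\kappa:=1+1/L$ and $W_0:=\kappa^2cH$. Define
\[
Z:=W-W_0+H(\kappa-e)^+ .
\]
We claim that on $\{Z>0\}$,
\begin{equation}\label{eq:Z}
\dot Z\le-\frac{ye}{L+1}+\xi e+\psi .
\end{equation}
If $e\ge\kappa$, then $\dot Z=\dot W$ and $g\le ye/\kappa$, which gives the claim. If $e<\kappa$, then $g\le Hb$ gives $\dot Z\le He-ye+\xi e+\psi$. In this case
\[
A\ge W>W_0-H(\kappa-e)\ge\kappa H(p+e),
\]
because $W_0\ge\kappa H(p+\kappa)$. So $He\le ye/\kappa$, and the claim holds again.

Test with $Z^+$, and note that $\{W>W_0\}\subset\{Z>0\}$. By \eqref{eq:Z} and $\la e\ra=B$,
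\begin{equation}\label{eq:cap}
\la ye;W>W_0\ra\le(L+1)\,\xi\,(B+1)\le H^{0.96}.
\end{equation}

\emph{Step 2: time spent recovering.} Let $\Lambda:=L^{20}$ and
\[
\zeta:=\min\{e,W/\sqrt H\},\qquad E:=\{\zeta>\Lambda\},\qquad\theta:=\la\one_E\ra .
\]
Testing with $\ln\max(W,\sqrt H)$ and using \eqref{eq:W} gives
\[
\Bigl\la1-\frac c{p+e};\,W>\sqrt H\Bigr\ra\le\frac{(c+1)\xi}{\sqrt H}.
\]
The integrand is at least $1-c/\Lambda$ on $E$, and at least $-1/p$ everywhere. Multiplying by $p$ gives $\theta c(1-p/\Lambda)\le1+p(c+1)H^{-0.05}$. Thus
\begin{equation}\label{eq:theta}
\theta\le(1+o(1))/c .
\end{equation}
On $E$ we have $e\ge p$, so $W\le2ye$. Hence $\la\sqrt W;E\ra\le\sqrt{2H}$. By \eqref{eq:W} and \eqref{eq:cap},
\begin{equation}\label{eq:err}
\Bigl\la\frac w{\sqrt W};E\Bigr\ra\le(c+1)\xi+\frac{c\sqrt{2H}}\Lambda=O\Bigl(\frac{\sqrt H}{L^2}\Bigr),\qquad
\la\sqrt W;E\cap\{W>W_0\}\ra\le2H^{0.46}.
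\end{equation}

\emph{Step 3: the yield of a campaign.} For $W,e>0$, let $\sigma(s):=\sqrt{e^2+2Ws}$ and
\[
F(W,e):=\int_0^\infty\frac{\sigma(s)}{(1+s)^2}\,ds,\qquad Q:=F-e .
\]
Since $\int_0^\infty\sqrt s\,(1+s)^{-2}ds=\pi/2$,
\[
0\le Q\le\pi\sqrt{W/2},\qquad0\le\partial_eF\le1,\qquad0\le\partial_WF\le2/\sqrt W .
\]
Differentiation under the integral gives
\[
\Bigl(\frac We-e\Bigr)\partial_eF-W\partial_WF=\int_0^\infty\frac{W-e^2-Ws}{\sigma(s)(1+s)^2}\,ds=\Bigl[\frac{\sigma(s)}{1+s}\Bigr]_0^\infty=-e .
\]
Together with $b\le\xi+W/e$, this shows that on $E$,
\begin{equation}\label{eq:Q}
\dot Q=(b-e)\partial_eF+(w-W)\partial_WF-(b-e)\le-b+\xi+2w/\sqrt W .
\end{equation}

\emph{Step 4: combining yield and recovery.} Let $Q^*:=\pi\sqrt{\max(W,W_0)/2}\ge Q$ and $L':=\ln(\sqrt H/\Lambda^2)\sim L/2$. Define the cutoff
\[
\chi:=\min\Bigl\{1,\frac{\ln\max(1,\zeta/\Lambda)}{L'}\Bigr\},
\]
which vanishes outside $E$. From $\dot e\ge-e$ and $\dot W\ge-W$ we obtain
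\[
\dot\chi\ge-\one_E/L',\qquad\dot Q^*\ge-\tfrac12Q^*\one\{W>W_0\}.
\]
Test with $\chi\,(Q^*-Q)$. By \eqref{eq:Q} and $0\le Q^*-Q\le Q^*$,
\[
\la\chi b\ra\le\frac{\la Q^*;E\ra}{L'}+\tfrac12\la Q^*;E\cap\{W>W_0\}\ra+\xi+2\Bigl\la\frac w{\sqrt W};E\Bigr\ra .
\]
Now \eqref{eq:theta}, \eqref{eq:err}, and $c\ge1$ give
\[
\la\chi b\ra\le\frac{\pi\theta\sqrt{W_0/2}}{L'}+O\Bigl(\frac{\sqrt H}{L^2}\Bigr)\le(1+o(1))\frac{\pi\sqrt{2H}}L .
\]

Finally, let $e_*:=\sqrt{H/\Lambda}$. If $\chi<1$, then $\zeta<\sqrt H/\Lambda$. So either $e\le e_*$, or $e>e_*$ and $W<e_*^2$. In the second case $b\le\xi+e_*$ by \eqref{eq:W}. Lemma~\ref{lem:basic}(iii) then gives $\la(1-\chi)b\ra\le2e_*+\xi=o(\sqrt H/L)$.
\end{proof}

\begin{theorem}[Worst-case gain]\label{thm:upper}
Under Assumptions~\ref{as:base}--\ref{as:demand}, with recommendations in $\mathcal U$,
\[
\mathcal G(H)=(1+o(1))\,\frac{\pi\sqrt{2H}}{\ln H}\qquad(H\to\infty).
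\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, fix $\varepsilon>0$ and put $G:=(1+\varepsilon)\pi\sqrt{2H}/L$. It suffices to show that $R\le(1+o(1))GV$. The case of constant participation is covered by Theorem~\ref{thm:exact}(b), so Lemma~\ref{lem:transfer} is available.

If $GS\ge MB$, apply that lemma with $\omega\equiv1$ and $C=G$. Otherwise $B>0$, and we rescale so that $B=G$. Then $S<M$. Lemma~\ref{lem:basic} gives $B^2\le S$ and $M^2\le HS$. Hence, for large $H$,
\begin{equation}\label{eq:norm}
H/L^2\le G^2\le S<M<H .
\end{equation}
We distinguish two cases by the rescaled value of $p$.

\emph{Case 1: $p>L^{18}$.} Let $\eta:=L^{-6}$ and $A_1:=p\eta H$. Define
\[
\omega_-:=\one\{A\le A_1\}+\eta,\qquad\omega_+:=\one\{A>A_1\}+\eta .
\]
By Lemma~\ref{lem:basic}(i),(ii) and \eqref{eq:norm}, both weights satisfy
\begin{equation}\label{eq:pm}
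S(\omega_\pm)\ge\eta S\ge H/L^8,\qquad B(\omega_\pm)\le2\sqrt{S(\omega_\pm)},\qquad M(\omega_\pm)\le2\sqrt{HS(\omega_\pm)} .
\end{equation}
On $\{A\le A_1\}$ we have $g\le A/p\le\eta H$. So $M(\omega_-)\le2\eta H$.

To bound $B(\omega_+)$, let $\chi:=\min(1,A/A_1)$. Since $\dot\chi\ge-\chi$, testing with $e\chi$ gives $\la\chi b\ra\le2\la\chi e\ra$. Also $\chi\le py/A_1+\sqrt{ye/A_1}$. By Cauchy--Schwarz and Lemma~\ref{lem:basic}(iii),
\[
\la\chi e\ra\le\frac{pS}{A_1}+\frac S{\sqrt{A_1}}\le\frac1\eta+\eta\sqrt H .
\]
Thus $B(\omega_+)\le\la\chi b\ra+\eta G\le4\eta\sqrt H$.

Combining these bounds with \eqref{eq:pm}, both weights satisfy
\[
\frac{M(\omega_\pm)B(\omega_\pm)}{S(\omega_\pm)}\le\frac{8\eta H}{\sqrt{S(\omega_\pm)}}\le\frac{8\sqrt H}{L^2}.
\]
Lemma~\ref{lem:transfer} gives $R\le R(\omega_-)+R(\omega_+)\le16\sqrt H\,V/L^2=o(G)V$.

\emph{Case 2: $p\le L^{18}$.} Put $e_0:=H^{-0.1}$ and $e_1:=H^{0.1}$. Let $\tilde y$ and $\omega_0$ be the function and the weight of Lemma~\ref{lem:basic}(iv), with $P:=p+e_0$ and $\Theta:=H^{0.9}$. We split the reward along the high-trust set
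\[
\mathcal T:=\{\tilde y>\Theta,\ e\le e_1\}.
\]

Since $M(\omega_0)\le H$ and $S(\omega_0)\ge\Theta B(\omega_0)$, Lemma~\ref{lem:transfer} gives $R(\omega_0)\le H^{0.1}V$. On $\mathcal T$ we have $\omega_0\ge e_0/(2e_1)$. Therefore
\begin{equation}\label{eq:high}
R(\one_{\mathcal T})\le2H^{0.3}V .
\end{equation}

Let $\omega_1:=1-\one_{\mathcal T}$. Outside $\mathcal T$, either $e>e_1$ or $\tilde y\le\Theta$. We have three estimates:
\begin{itemize}
\item $\la y;e>e_1\ra\le S/e_1\le H^{0.9}$.
\item $\la g;e\le e_0\ra\le H\la b;e\le e_0\ra\le H^{0.9}$.
\item On $\{\tilde y\le\Theta\}$ we have $py\le P\Theta$, and also $y\le2\Theta$ if $e>e_0$.
\end{itemize}
It follows that
\[
M(\omega_1)\le4H^{0.9},\qquad S(\omega_1)\ge-(p+P)H^{0.9}\ge-H^{0.91},\qquad B(\omega_1)\le G .
\]

The surplus $S(\omega_1)$ may be negative, so we add a weight that builds trust. Since $B=G$, the conclusion of Lemma~\ref{lem:cycle} fails for large $H$. Its first three hypotheses hold by \eqref{eq:norm} and the case assumption. Therefore $\la\psi\ra>\xi$.

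On $\{\psi>0\}$ we have $a-py=g+\xi b+\psi$, so $S(\one\{\psi>0\})>\xi$. Let $\omega_2$ be the multiple of $\one\{\psi>0\}$ with $S(\omega_2)=H^{0.93}$. The same identity gives
\[
\sup\omega_2\le H^{0.48},\qquad M(\omega_2)\le H^{0.93},\qquad B(\omega_2)\le H^{0.48}.
\]
Hence $\omega:=\omega_1+\omega_2$ satisfies $2\sup\omega\le G$ and
\[
S(\omega)\ge(1-o(1))H^{0.93},\qquad M(\omega)\le(1+o(1))H^{0.93},\qquad B(\omega)\le(1+o(1))G .
\]
By Lemma~\ref{lem:transfer}, $R(\omega_1)\le R(\omega)\le(1+o(1))GV$. Adding \eqref{eq:high} completes the proof.
\end{proof}

\section{Numerical Illustration}\label{sec:num}
Theorem~\ref{thm:upper} is asymptotic and gives no numerical estimate for small $H$. The following calculation, which is not used in any proof, shows the mechanism for $H=24$.

Idealize the instance of Theorem~\ref{thm:lower} by neglecting noise and baseline participation. Let slot $0$ always allocate, and let the quiet slots never allocate. Then $d\alpha/dt=x$. Also $d\beta/dt=23x$ when all quiet slots are recommended, and $d\beta/dt=0$ when none is. A convergent belief supports at most one participation per day.

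Consider a cycle in which $\alpha$ rises from $1$ to $1.5$ during a campaign, and then to $100$ during recovery. The cycle repeats at $100$ times the scale if it starts with $\beta=11.5/99$ at $t\approx1.515$. The belief falls from about $0.90$ to about $0.11$ and then returns. With start times spread uniformly in $\ln t$, the mean number of participations per driver per day is
\[
\frac1{\ln100}\int_{\text{cycle}}\frac{d(\alpha+\beta)}t\approx\frac{5.16+1.53}{4.605}\approx1.45 ,
\]
where the two phases were evaluated by Simpson's rule. This cycle has not been optimized.

\section{Conclusion}
We compared all dynamic recommendation policies with mean-field steady-state design, for drivers with a common baseline and recommendations that do not lower participation. In one zone with i.i.d.\ demand, the steady-state frontier bounds every policy. With period $H$, the worst-case gain is $\Theta(\log H/\log\log H)$ for throughput and asymptotically $\pi\sqrt{2H}/\ln H$ for weighted throughput. In the extremal instance, any policy within a bounded factor of optimal must keep beliefs from converging.

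That instance has very low allocation probabilities in quiet slots, and its cycles lengthen because beliefs never forget. Beliefs with forgetting, heterogeneous baselines, recommendations below baseline, and travel times remain open.

\end{document}
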